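# Recurrent Coupling and the Emergence of a Critical Phase in Anti-Collapsed Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated recurrent network whose time scales have a power-law tail with exponent $\beta$ is predicted to forget like $\ell^{-\beta}$ at lag $\ell$. This prediction keeps only the diagonal of the Jacobian product. We ask whether $\beta$ still sets the forgetting law once gradients can pass between neurons.

We study wide tanh networks with fixed gates, Gaussian recurrent weights and white input, and we measure the full input-averaged Jacobian product. In a stationary state of the large-width dynamics, this product is governed by an effective gain $a\le1$. If $a<1$, the exponent $\beta$ survives. If $a=1$, the envelope stops decaying and converges to a constant that depends only on $\beta$.

Our main result is that this critical case needs no fine tuning when $\beta<1/2$. On an open set of weight and input amplitudes, stationary states with monotone correlations exist, and every one of them has $a=1$. For $\beta>1/2$, no state in the corresponding set is critical. Critical states occur for some amplitudes if and only if $\beta<2/3$. The classification of these states is unconditional. Relaxation of the large-width dynamics to such a state is assumed, as is usual in dynamical mean-field theory.

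## 1 Introduction

A recurrent network can learn a distant dependence only if enough of the gradient survives the trip back through time. In a gated network, each neuron discounts the past on its own time scale $\tau$. Livi [1] calls the spectrum of these time scales *anti-collapsed* when it has a power-law tail, and shows that a tail exponent $\beta$ gives the envelope

$$
f_0(\ell)=\mathbb E\,e^{-\ell/\tau}\asymp \ell^{-\beta}.
$$

In that theory the only distinguished positive exponent is $\beta=1$, where the mean time scale diverges. Decay slower than every power appears only in the limit $\beta\downarrow0$.

The envelope $f_0$ is assembled from diagonal entries of the Jacobian product. It does not count a gradient that leaves one neuron and continues in another. Such transfers may matter, since a gradient released by a fast neuron can be caught and stored by a slow one. Does $\beta$ still determine the forgetting law when they are counted?

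The answer depends on the fraction $a$ of squared gradient norm that survives one transfer. This effective gain is set by the network's own activity, through the saturation of the nonlinearity. With a single time scale and noisy input, stationary activity always holds $a$ strictly below one. We show that a sufficiently broad spectrum pins it at exactly one.

**Contributions.**

- *A critical phase with threshold $\beta=1/2$.* For $\beta<1/2$, all stationary states in an open region of control parameters have $a=1$, and they turn white input into non-summable correlations. For $\beta>1/2$, all states in the corresponding region have $a<1$ (Proposition 4.3).

- *A sharp condition for criticality to be accessible.* A driven network has a critical stationary state for some control parameters exactly when $\beta<2/3$ (Proposition 4.4).

- *Envelope laws for the full Jacobian product.* The coupled envelope is a weighted collision probability of two walkers among random traps. For $a<1$ it is asymptotic to $f_0(2\ell)/(1-a)$. In the critical phase it converges to an explicit constant larger than $0.48$ (Proposition 5.1).

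**Paper structure.** Section 2 reviews earlier work, and Section 3 defines the network and its envelope. Section 4 gives the large-width model and its phase structure. Section 5 derives the envelope laws, and Section 6 discusses their scope. Appendices A–D contain the proofs.

## 2 Related Work

Mahto et al. [4] used a heavy-tailed mixture of gate time scales to obtain power-law memory. Livi [1] explains such spectra by a stochastic model of training, and Livi and Bianchi [3] use $\beta$ as a control target. The first-order approximation behind their envelope is checked numerically in [2] against the diagonal of the exact Jacobian product. We take the spectrum as given and restore the off-diagonal entries.

Dynamical mean-field theory for random networks goes back to Sompolinsky, Crisanti and Sommers [5]. It has been extended to noisy input [6, 7], general single-neuron filters [8] and heterogeneous populations [9]. Our covariance equation is of this known type, and we derive it from Yang's theorem [10]. Marginal stability on an open parameter set was found for state-dependent gates in the switch-like limit [11], and other routes to long time scales are studied in [12, 13]. Here the gates are static and nothing adapts. To our knowledge, the thresholds $1/2$ and $2/3$ and the resulting critical phase have not been identified before.

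For linear networks, Ahmadian, Fumarola and Miller [14] computed response norms for a class that contains gated linearizations. With a common leak rate, the squared response at critical coupling decays like $t^{-1/2}$ [15, 16]. The critical gain of gated networks at rest is studied in [17], and the replacement of a nonlinear network by a linear one with an effective gain is developed in [18].

Two ideas come from other fields. Our plateau constant is the localization probability that Compte and Bouchaud [19] computed for directed trap models; see [20] for the scaling limit of those models. Our nonexistence arguments adapt Pohozaev's dilation identity [21] and Liouville arguments for integral equations [22] to a lattice equation with a source.

## 3 Conceptual framework

### 3.1 The coupled network and its envelope

We use the DiagGate architecture of [1], with each gate determined by its bias alone. With $\phi=\tanh$, $S=\operatorname{diag}(s_1,\dots,s_H)$ and $h_0=0$,

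$$
h_t=(I-S)h_{t-1}+S\,\phi(u_t),\qquad u_t=Uh_{t-1}+\xi_t . \tag{1}
$$

The one-step Jacobian is $J_t=I-S+S\operatorname{diag}(\phi'(u_t))\,U$, and the lag-$\ell$ product is $\mathcal M_{t,\ell}=J_{t+\ell}\cdots J_{t+1}$. We define the *coupled envelope* by

$$
\mathcal F_t(\ell)=\lim_{H\to\infty}\frac1H\,\bigl\|\mathbb E_\xi\,\mathcal M_{t,\ell}\bigr\|_F^2 . \tag{2}
$$

The average is over input sequences at fixed weights. Thus (2) measures the part of the transport that survives averaging over a large batch.

Without coupling, $\mathcal F_t(\ell)=f_0(2\ell)$, so (2) has the decay exponent of [1].

### 3.2 Foundational assumptions

**Assumption 3.1 (Anti-collapsed gates).** The gates are independent copies of a variable $s\in(0,1)$. Its time scale $\tau=-1/\log(1-s)$ satisfies $\mathbb P(\tau>x)\sim c_0x^{-\beta}$ as $x\to\infty$, with $c_0,\beta>0$.

Throughout, $\sim$ means that the ratio tends to one. In particular,

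$$
f_0(\ell)=\mathbb E(1-s)^\ell\sim c_0\Gamma(1+\beta)\,\ell^{-\beta}.
$$

**Assumption 3.2 (Random coupling and white input).** The entries of $U$ are independent $N(0,g^2/H)$. The inputs $\xi_t$ are independent $N(0,\sigma^2I)$. Gates, weights and inputs are mutually independent.

The first-order diagonal correction of [1] is proportional to $U_{qq}$, which is of order $H^{-1/2}$. In this ensemble the diagonal envelope therefore tends to $f_0$ for every $g$, and it cannot detect the transition found below.

## 4 Large-width model and phase structure

### 4.1 Covariance and transport equations

Given $s$, let $T$ and $T'$ be independent *holding times* with $\mathbb P(T=m\mid s)=s(1-s)^{m-1}$ for $m\ge1$. They describe how long two signals stay in the same neuron.

**Proposition 4.1 (Large-width limit).** As $H\to\infty$, the empirical law over neurons of any finite segment of $(u_t)$ converges almost surely to a centered Gaussian law. Its covariance satisfies

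$$
\Delta_{t,t'}=\sigma^2\mathbf 1_{t=t'}+g^2\sum_{m<t,\;m'<t'}\mathbb P(T=m,T'=m')\,\mathbb E\bigl[\phi(u_{t-m})\phi(u_{t'-m'})\bigr]. \tag{3}
$$

Put $\gamma_t=g\,\mathbb E\phi'(u_t)$. The limit (2) exists in $L^1$ and equals $R(\ell,\ell)$, where

$$
R(j,k)=f_0(j+k)+\mathbb E\bigl[\gamma_{t+j+1-T}\,\gamma_{t+k+1-T'}\,R(j-T,k-T');\ T\le j,\ T'\le k\bigr]. \tag{4}
$$

With constant $\gamma_t$, equation (4) is a time-domain version of the linear-network formula in [14].

**Stationary states.** Let $b$ be the law of $T-T'$. For centered Gaussian $u,u'$ with variance $V$ and covariance $c$, put $\Psi_V(c)=g^2\,\mathbb E[\phi(u)\phi(u')]$.

Call a sequence on $\mathbb Z$ *admissible* if it is even, nonnegative, positive definite and nonincreasing in $|k|$. A *stationary state* is an admissible solution of

$$
\Delta=\sigma^2\delta_0+b*\Psi_V(\Delta),\qquad V=\Delta(0). \tag{5}
$$

Monotonicity is part of this definition, as it is for the classical solution of [5]. The *effective gain* of a state is

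$$
a=g^2\bigl(\mathbb E\phi'(u)\bigr)^2,\qquad u\sim N(0,V).
$$

**Assumption 4.1 (Relaxation).** For each $k$, $\Delta_{t,t+k}$ converges as $t\to\infty$, and the limit sequence is admissible.

Under this assumption, dominated convergence in (3) shows that the limit solves (5), and $\gamma_t^2\to a$. No proposition below uses the assumption. It enters only in Corollary 5.1.

### 4.2 Phase structure of the stationary states

**Proposition 4.2 (Existence and dichotomy).** For all $g,\sigma>0$ there is a stationary state. Every stationary state satisfies $\Delta(k)\to0$ and $a\le1$. Moreover, $\sum_k\Delta(k)<\infty$ if and only if $a<1$.

We call a state *subcritical* if $a<1$ and *critical* if $a=1$. Critical states are exactly those with long memory in the statistical sense.

Criticality is one equation on the two control parameters, so one expects it to hold at most on a curve. We test this expectation in the open region of weak input just above the instability of the rest state:

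$$
\mathcal W_\varepsilon=\{(g,\sigma):\ 1<g<1+\varepsilon,\ \ 0<\sigma^2<\varepsilon(g-1)\}.
$$

**Proposition 4.3 (Critical phase).** Let $\beta\ne1/2$. There is $\varepsilon>0$, depending only on the law of $s$, such that the following holds for all $(g,\sigma)\in\mathcal W_\varepsilon$.

(i) If $\beta<1/2$, every stationary state is critical and satisfies

$$
0<\limsup_{k\to\infty}k^{\beta/2}\Delta(k)<\infty .
$$

(ii) If $\beta>1/2$, every stationary state is subcritical.

**Remark 4.1 (An observable signature).** Since $\phi'=1-\phi^2$, a state is critical exactly when

$$
\mathbb E\tanh^2(u)=1-1/g .
$$

Throughout the critical phase, the mean-square activation is therefore independent of the input amplitude and of the time-scale spectrum.

**Remark 4.2 (Origin of the threshold).** The following heuristic is not used in the proof. For small and slowly varying $\Delta$, equation (5) resembles

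$$
C(-\partial^2)^{\beta/2}\Delta+(1-a)\Delta=\tfrac23\Delta^3 .
$$

For $a<1$ and $\beta<1$, this equation has a localized ground state only when the cubic term is below the Sobolev exponent, that is, when $3<(1+\beta)/(1-\beta)$ [23]. This is the condition $\beta>1/2$. When it fails, no subcritical state is available. A state must nevertheless exist, so it has $a=1$.

### 4.3 Accessibility of critical states

**Proposition 4.4 (Accessibility threshold).** A critical stationary state exists for some $g,\sigma>0$ if and only if $\beta<2/3$. Every critical state satisfies $\Delta(k)=O(|k|^{-\beta/2})$.

At criticality, the input alone creates correlations of order $k^{\beta-1}$. The nonlinearity allows at most $k^{-\beta/2}$. These two exponents meet at $\beta=2/3$.

## 5 Envelope decay laws under recurrent coupling

### 5.1 From gradient transport to a trap model

Place independent copies of $s$ on the sites $0,1,2,\dots$. Two walkers $X$ and $X'$ start at $0$. At each step, each walker independently advances by one site with probability equal to the gate at its current site.

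When $\gamma_t^2\equiv a$, conditioning on the two holding times at the origin shows that (4) is solved by

$$
R(j,k)=\sum_{n\ge0}a^n\,\mathbb P(X_j=X'_k=n). \tag{6}
$$

We write $\mathcal F^{(a)}(\ell)=R(\ell,\ell)$. The term $n=0$ is the uncoupled envelope $f_0(2\ell)$. The term $n$ counts gradients that have been transferred $n$ times.

### 5.2 Power-law and non-decaying envelopes

**Proposition 5.1 (Envelope laws).** As $\ell\to\infty$:

(i) If $a<1$, then $\mathcal F^{(a)}(\ell)\sim f_0(2\ell)/(1-a)$.

(ii) If $a=1$ and $\beta<1$, then

$$
\mathcal F^{(1)}(\ell)\longrightarrow Y_\beta=\frac1\pi\int_0^\pi\frac{\sin\bigl((1-\beta)\theta/2\bigr)}{\sin\bigl((1+\beta)\theta/2\bigr)}\,d\theta>0 .
$$

(iii) If $a=1$ and $\beta>1$, then $\mathcal F^{(1)}(\ell)\to0$.

The value $Y_\beta$ is due to Compte and Bouchaud [19]; we include a proof for the present setting. It decreases with $\beta$, and

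$$
Y_{1/2}=\frac{2\log(2+\sqrt3)}{\pi\sqrt3}\approx0.484 .
$$

Two consequences need no relaxation assumption.

- If $g<1$, then $0<\gamma_t\le g$, so $f_0(2\ell)\le\mathcal F_t(\ell)\le\mathcal F^{(g^2)}(\ell)$. The exponent of [1] is then correct for the full product.
- If $\sigma=0$, the network stays at rest and $\mathcal F_t=\mathcal F^{(g^2)}$. At the tuned value $g=1$, the boundary $\beta=1$ of [1] separates decaying from non-decaying envelopes.

For fixed $\ell$, the solution of (4) is a polynomial in finitely many $\gamma_t$. Propositions 4.3 and 5.1 therefore answer the opening question for the driven network.

**Corollary 5.1.** Let $(g,\sigma)\in\mathcal W_\varepsilon$, with $\varepsilon$ as in Proposition 4.3, and let Assumption 4.1 hold. Then $\mathcal F(\ell)=\lim_{t\to\infty}\mathcal F_t(\ell)$ exists. If $\beta>1/2$, it decays like $\ell^{-\beta}$. If $\beta<1/2$, it converges to $Y_\beta$, independently of $g$ and $\sigma$.

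| Spectral exponent | Critical states ($\sigma>0$) | States in $\mathcal W_\varepsilon$ | Their correlations | Their envelope |
|---|---|---|---|---|
| $\beta\ge2/3$ | none | all subcritical | summable | $f_0(2\ell)/(1-a)$ |
| $1/2<\beta<2/3$ | for some $(g,\sigma)$ | all subcritical | summable | $f_0(2\ell)/(1-a)$ |
| $\beta<1/2$ | on an open set | all critical | not summable | $Y_\beta$ |

*Table 1: Stationary states and the large-lag behavior of their coupled envelopes.*

## 6 Discussion

In a coupled network, the spectral exponent has two roles. It gives the decay exponent of every subcritical state, and it decides whether a subcritical state is available at all. Below $\beta=1/2$, a fixed tanh nonlinearity is enough to hold the stationary states at the edge of stability on an open parameter set.

The exponents fitted to trained DiagGate networks in [1] are about $0.29$ and $0.42$, both in this range. Those networks have trained weights, state-dependent gates and low-dimensional input, so our results do not apply to them directly. Remark 4.1 suggests a test: vary the input amplitude and check whether the mean-square activation responds.

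**Future directions.**

*Relaxation.* We have not proved Assumption 4.1, and we have not classified non-monotone solutions of (5). Without the assumption, the conclusion for $\beta<1/2$ is a dichotomy. In $\mathcal W_\varepsilon$, either the covariance does not converge to an admissible sequence, or the limiting envelope tends to $Y_\beta$.

*The remaining phase diagram.* The case $\beta=1/2$ is open, as is the extent of the critical phase beyond $\mathcal W_\varepsilon$.

*Single sequences and finite width.* By Jensen's inequality, (2) is a lower bound for the mean-square transport along a single sequence. That quantity may grow exponentially, so the plateau is not a bound on sample complexity. We also take the width to infinity before the lag. The lag at which finite width matters is known for ungated linear recurrences [24], but not for broad spectra.

## References

[1] L. Livi. Anti-collapse dynamics and the emergence of multi-time-scale learning in recurrent neural networks. arXiv:2606.29519, 2026.

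[2] L. Livi. Learnability window in gated recurrent neural networks. arXiv:2512.05790.

[3] L. Livi and F. M. Bianchi. A Pareto front of control targets for the learning dynamics of recurrent neural networks. arXiv:2612.06026, 2026.

[4] S. Mahto, V. Vo, J. Turek and A. Huth. Multi-timescale representation learning in LSTM language models. ICLR, 2021.

[5] H. Sompolinsky, A. Crisanti and H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.

[6] L. Molgedey, J. Schuchhardt and H. G. Schuster. Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.* 69, 1992.

[7] J. Schuecker, S. Goedeke and M. Helias. Optimal sequence memory in driven random networks. *Phys. Rev. X* 8, 2018.

[8] S. Muscinelli, W. Gerstner and T. Schwalger. How single neuron properties shape chaotic dynamics and signal transmission in random neural networks. *PLoS Comput. Biol.* 15, 2019.

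[9] F. Tomita and J. Teramae. Dynamical mean-field theory for a highly heterogeneous neural population. Preprint, 2024.

[10] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

[11] K. Krishnamurthy, T. Can and D. Schwab. Theory of gating in recurrent neural networks. *Phys. Rev. X* 12, 2022.

[12] X. Chen and W. Bialek. Searching for long timescales without fine tuning. *Phys. Rev. E* 110, 2024.

[13] K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. Heeger and F. Morone. A minimal mechanism to generate long timescales without fine tuning. arXiv:2608.21586, 2026.

[14] Y. Ahmadian, F. Fumarola and K. Miller. Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E* 91, 2015.

[15] J. Chalker and B. Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.* 81, 1998.

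[16] L. Erdős, T. Krüger and D. Renfrew. Power law decay for systems of randomly coupled differential equations. *SIAM J. Math. Anal.* 50, 2018.

[17] T. Fioratti, R. Marcaccioli and F. Casola. A random-matrix criterion for initializing gated recurrent neural networks. arXiv:2605.10650, 2026.

[18] D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489, 2026.

[19] A. Compte and J.-P. Bouchaud. Localization in one-dimensional random random walks. *J. Phys. A* 31, 1998.

[20] O. Zindy. Scaling limit and aging for directed trap models. *Markov Process. Related Fields* 15, 2009.

[21] S. I. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Math. Dokl.* 6, 1965.

[22] Y. Lei and C. Li. Sharp criteria of Liouville type for some nonlinear systems. *Discrete Contin. Dyn. Syst.* 36, 2016.

[23] R. Frank and E. Lenzmann. Uniqueness of non-linear ground states for fractional Laplacians in $\mathbb R$. *Acta Math.* 210, 2013.

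[24] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.

[25] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[26] S. Resnick. *Heavy-Tail Phenomena*. Springer, 2007.

[27] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

## Appendix A. The large-width limit

We use the following case of the master theorem of [10].

Consider finitely many vectors in $\mathbb R^H$. The initial vectors are independent of $U$, jointly Gaussian, and i.i.d. across coordinates. Each later vector is a product $Uy$, where $y$ is a coordinatewise, measurable, polynomially bounded function of earlier vectors. Then the coordinate average of any such function of all the vectors converges almost surely to a Gaussian expectation. In the limit law, the products are centered and independent of the initial variables, and the covariance of $Uy$ and $Uy'$ is $g^2\,\mathbb E[yy']$.

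**Proof of Proposition 4.1.** Write $s$ as a measurable function of a Gaussian variable. Run two copies of (1), with the same $U$ and $S$ and with independent inputs, and mark the second by a prime. For an independent standard Gaussian vector $z$, put

$$
v_j=\mathcal M_{t,j}z,\qquad v'_j=\mathcal M'_{t,j}z,\qquad w_j=Uv_j,\qquad w'_j=Uv'_j .
$$

Coordinatewise,

$$
h_{t-1}=\sum_{m<t}s(1-s)^{m-1}\phi(u_{t-m}),\qquad
v_j=(1-s)^jz+\sum_{m\le j}s(1-s)^{m-1}\phi'(u_{t+j+1-m})\,w_{j-m}. \tag{7}
$$

The theorem applies. In the limit law $u$ is independent of $s$, so the first identity gives (3).

We claim that, in the limit law, the three Gaussian families $u$, $u'$ and $(z,w,w')$ are independent. Suppose this holds for the variables produced so far. Given $s$, the states $h$ and $h'$ are odd functions of $u$ and $u'$ respectively, so they are orthogonal. Given $(s,u,u')$, the variables $v$ and $v'$ are linear in the third family, so they are orthogonal to $h$ and $h'$. The next product by $U$ therefore preserves the independence.

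Now put $R(j,k)=\mathbb E[v_jv'_k]$. Multiplying the expansions (7) and using $\mathbb E[w_jw'_k]=g^2R(j,k)$ gives (4).

Finally, $H^{-1}\langle v_\ell,v'_\ell\rangle$ converges almost surely to $R(\ell,\ell)$. Its modulus is at most $(1+\|U\|)^{2\ell}\|z\|^2/H$, which is bounded in $L^2$, so the convergence holds in $L^1$. Its conditional expectation given $(U,S)$ is $H^{-1}\|\mathbb E_\xi\mathcal M_{t,\ell}\|_F^2$. ∎

## Appendix B. Stationary states and the accessibility threshold

We write $\langle k\rangle=1+|k|$. Constants $c$ and $C$ may change from line to line.

### B.1 The kernel and the nonlinearity

Summing the geometric laws gives $b$ and its Fourier transform $B$:

$$
b(k)=\mathbb E\Bigl[\frac{s}{2-s}(1-s)^{|k|}\Bigr],\qquad
B(\omega)=\mathbb E\,\frac{s^2}{s^2+4(1-s)\sin^2(\omega/2)} .
$$

The function $B$ is continuous, $B(0)=1$, and $0<B<1$ for $0<|\omega|\le\pi$. Hence

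$$
\max_k b^{*n}(k)=b^{*n}(0)\to0,\qquad b^{*n}(0)^{1/n}\to1 . \tag{8}
$$

Convolution with $b$ preserves admissibility. Positive definiteness is preserved because $B\ge0$. Monotonicity is preserved because both factors are mixtures of indicators of centered intervals.

Put $\rho=\sqrt{1-s}/s$, $y=2\sin(\omega/2)$ and $\psi(x)=x^2/(1+x^2)$. Then $\mathbb P(\rho>x)\sim c_0x^{-\beta}$, and

$$
1-B=\mathbb E\,\psi(\rho y),\qquad -y\,\frac{dB}{dy}=\mathbb E\bigl[\rho y\,\psi'(\rho y)\bigr].
$$

For $\chi=\psi$ and for $\chi=x\psi'$, write $\mathbb E\chi(\rho y)=\int_0^\infty\chi'(x)\,\mathbb P(\rho>x/y)\,dx$. When $\beta<1$, dominated convergence and the identity $\int(x\psi')'x^{-\beta}=\beta\int\psi'x^{-\beta}$ give

$$
1-B(\omega)\sim C\omega^\beta,\qquad \frac{\omega|B'(\omega)|}{1-B(\omega)}\to\beta,\qquad \omega\downarrow0 . \tag{9}
$$

When $\beta\ge1$, the bound $\mathbb P(\rho>x)\le C/x$ gives $1-B\le C|\omega|$.

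It follows that $G_1=\sum_{n\ge0}b^{*n}$ is finite exactly when $\beta<1$. In that case, integrating $1/(1-B)$ against the Poisson kernel gives $\sum_kr^{|k|}G_1(k)\sim C(1-r)^{-\beta}$ as $r\uparrow1$. The Tauberian theorem for power series with monotone coefficients [25, XIII.5] then yields

$$
G_1(k)\asymp\langle k\rangle^{\beta-1}. \tag{10}
$$

Splitting the convolution into $|j-k|\le|k|/2$, $|j|\ge2|k|$ and the remaining indices gives

$$
G_1*\langle\cdot\rangle^{-p}\le C\,\langle\cdot\rangle^{\beta-\min(p,1)},\qquad p>\beta,\ p\ne1 . \tag{11}
$$

For the nonlinearity, the Hermite expansion reads

$$
\Psi_V(x)=\sum_{n\text{ odd}}c_nx^n,\qquad c_n=\frac{g^2}{n!}\bigl(\mathbb E\phi^{(n)}(u)\bigr)^2 .
$$

Here $c_1=a$. Also $c_3>0$, because $V\,\mathbb E\phi'''(u)=\mathbb E[u\phi''(u)]<0$. Thus $\Psi_V$ is increasing and strictly convex on $[0,V]$. Its fifth derivative equals $g^2\,\mathbb E[\phi^{(5)}(u)\phi^{(5)}(u')]$ and is bounded, so

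$$
c_3x^3\le\Psi_V(x)-ax\le c_3x^3+Cg^2x^5,\qquad 0\le x\le V . \tag{12}
$$

### B.2 Proof of Proposition 4.2

*Existence.* The admissible sequences with $\Delta(0)\le\sigma^2+g^2$ form a convex set that is compact under pointwise convergence. Products and convergent nonnegative combinations of admissible sequences are admissible, and $\Psi_V\le g^2$. The right side of (5) therefore maps this set into itself. It is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point.

*Decay and the bound on $a$.* Let $\Delta_\infty=\lim_k\Delta(k)$. Equation (5) gives $\Delta_\infty=\Psi_V(\Delta_\infty)$. With $\mu=\Psi_V'(\Delta_\infty)$, convexity gives

$$
\Delta-\Delta_\infty\ge\sigma^2\delta_0+\mu\,b*(\Delta-\Delta_\infty).
$$

Iterating, $V\ge\sigma^2\sum_n\mu^nb^{*n}(0)$, so $\mu\le1$ by (8). If $\Delta_\infty>0$, strict convexity and $\Psi_V(0)=0$ would give $\mu>1$. Hence $\Delta_\infty=0$ and $a=\mu\le1$.

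*Integral form.* Define

$$
N=\Psi_V(\Delta)-a\Delta,\qquad G=\sum_{n\ge0}a^nb^{*n},\qquad K=b*G .
$$

We iterate (5). The remainder $a^nb^{*n}*\Delta$ tends to zero, by (8) and $\Delta(k)\to0$. Thus

$$
\Delta=\sigma^2G+K*N . \tag{13}
$$

*Summability.* If $a=1$, then $\sum\Delta\ge\sigma^2\sum G=\infty$. If $a<1$, choose $a'\in(a,1)$. Since $\Delta(k)\to0$, we have $\Psi_V(\Delta)\le a'\Delta+e$ for some finitely supported $e\ge0$. Iteration gives

$$
\Delta\le\sum_{n\ge0}a'^{\,n}\,b^{*n}*(\sigma^2\delta_0+b*e),
$$

which is summable. ∎

### B.3 Proof of Proposition 4.4

*Necessity.* Let $\Delta$ be critical. By (13), $G=G_1$ is finite, so $\beta<1$ and $K=G_1-\delta_0$. For $k\ge1$, monotonicity, (10) and (12) give

$$
\Delta(k)\ge c_3\Delta(k)^3\sum_{j=0}^kK(j)\ge c\,k^\beta\Delta(k)^3 .
$$

Hence

$$
\Delta\le C\langle\cdot\rangle^{-\beta/2}. \tag{14}
$$

On the other hand, $\Delta\ge\sigma^2G_1$, and therefore

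$$
\Delta(k)\ge K(k)\sum_{j=0}^kN(j)\ge c\,k^{\beta-1}\sum_{j=0}^k\langle j\rangle^{-3(1-\beta)} .
$$

If $\beta\ge2/3$, the last sum diverges and $\beta-1\ge-\beta/2$. This contradicts (14).

*Sufficiency.* Let $\beta<2/3$. Fix a small $V>0$ and choose $g$ so that $a=1$. Consider the admissible sequences with $\Delta(0)=V$ and $\Delta\le2VG_1/G_1(0)$. They form a nonempty compact convex set.

On this set, (10)–(12) with $p=3(1-\beta)>1$ give $K*N\le CV^3G_1$. For small $V$, the number

$$
\sigma^2(\Delta)=\frac{V-(K*N)(0)}{G_1(0)}
$$

is therefore positive, and $\Delta\mapsto\sigma^2(\Delta)G_1+K*N$ maps the set into itself. The map is continuous by dominated convergence. A fixed point satisfies $\Delta-b*\Delta=\sigma^2\delta_0+b*N$, which is (5) with $a=1$. ∎

## Appendix C. The dilation identity and the critical phase

This appendix proves Proposition 4.3. By Proposition 4.4, we may assume $\beta<2/3$. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly over $\mathcal W_\varepsilon$, over stationary states and over lags.

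Write $(f,h)=\sum_kf(k)h(k)$. The lattice version of the dilation $-xf'(x)$ is

$$
f^\sharp(k)=\tfrac k2\bigl(f(k-1)-f(k+1)\bigr).
$$

It is nonnegative for admissible $f$. For a state in $\ell^4$, we evaluate $(N,\Delta^\sharp)$ in two ways and compare the results.

### C.1 States in $\mathcal W_\varepsilon$ are small and slowly varying

At $k=0$, equation (5) gives $V\le\sigma^2+g^2\,\mathbb E\phi(u)^2\le\sigma^2+g^2$. Since $\mathbb E\phi(u)^2<V$ for every $V>0$, compactness gives $V=o(1)$.

From $a\le1$ and $\phi'(u)\ge1-u^2$ we obtain $V\ge(g-1)/g$. Together with (12), this gives

$$
\sigma^2=o(1)V,\qquad a=1+o(1),\qquad N=\bigl(\tfrac23+o(1)\bigr)\Delta^3 . \tag{15}
$$

We next prove that

$$
\Delta(k+1)=(1+o(1))\,\Delta(k),\qquad k\ge0 . \tag{16}
$$

By (5) and (15), $b*\Delta=(1+o(1))\Delta$. Hence $b^{*n}*\Delta=(1+o(1))\Delta$ for each fixed $n$.

Fix $\eta\in(0,1)$ and split $b=b_1+b_2$ according to whether $s\le\eta$ or $s>\eta$. For all $k\in\mathbb Z$,

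$$
b_1(k+1)\ge(1-\eta)\,b_1(k),\qquad b_2(k)\le(1-\eta)^{|k|}\le A\,b_1(k),
$$

where $A=1/b_1(0)$. The second bound gives

$$
b^{*n}\ge n\,b_1*b_2^{*(n-1)}\ge(n/A)\,b_2^{*n}.
$$

Moreover, $b^{*n}-b_2^{*n}$ is the convolution of $b_1$ with a nonnegative sequence, so it inherits the first bound. Thus

$$
b^{*n}(k+1)\ge(1-\eta)(1-A/n)\,b^{*n}(k),\qquad k\in\mathbb Z .
$$

The same inequality holds for $b^{*n}*\Delta$. Choosing $\eta$ small, then $n$ large, then $\varepsilon$ small proves the lower bound in (16). The upper bound is monotonicity.

### C.2 Two evaluations of the dilation

Suppose that $\mathcal E=\sum_k\Delta(k)^4<\infty$.

*First evaluation.* Rearranging nonnegative terms,

$$
(N,\Delta^\sharp)=\sum_{k\ge0}\bigl[kN(k)+(k+1)N(k+1)\bigr]\bigl[\Delta(k)-\Delta(k+1)\bigr],
$$

$$
\mathcal E=\sum_{k\ge0}(2k+1)\bigl[\Delta(k)^4-\Delta(k+1)^4\bigr].
$$

By (15) and (16), each term of the first sum is $\tfrac16+o(1)$ times the corresponding term of the second. Since $(N,\Delta)=(\tfrac23+o(1))\mathcal E$, we obtain

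$$
(N,\Delta^\sharp)=\bigl(\tfrac14+o(1)\bigr)(N,\Delta). \tag{17}
$$

*Second evaluation.* Let $Df(k)=\tfrac12(f(k-1)-f(k+1))$, and let $\pi_L(k)$ be $k$ clipped to $[-L,L]$. Apply $D$ to (13), multiply by $\pi_LN$ and sum.

The resulting double sum converges absolutely, since $N\in\ell^2$ and, by monotonicity of $K$, $DK\in\ell^1$. Because $DK$ is odd, the double sum equals

$$
\tfrac12\sum_{j,k}\bigl(\pi_L(k)-\pi_L(j)\bigr)\,DK(k-j)\,N(j)N(k).
$$

Every term is nonnegative and increases with $L$. The same is true of the terms in the two single sums. Monotone convergence gives

$$
(N,\Delta^\sharp)=\sigma^2(N,G^\sharp)+\tfrac12(N,K^\sharp*N). \tag{18}
$$

*Fourier estimates.* The Fourier transforms of $G$ and $K$ are $\hat G=1/(1-aB)$ and $\hat K=B/(1-aB)$. By (9) and $1-aB\ge1-B$, the functions $\hat G\sin\omega$ and $\hat K\sin\omega$ are absolutely continuous on the circle, with derivatives $O(|\omega|^{-\beta})$ uniformly in $a\le1$. Integration by parts shows that these derivatives are the transforms of $G^\sharp$ and $K^\sharp$. In particular, on $(0,\pi)$,

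$$
\widehat{K^\sharp}=\hat K\left[\cos\omega-\frac{1-B}{1-aB}\cdot\frac{|B'|\sin\omega}{B(1-B)}\right].
$$

The first fraction is at most one, and it equals one when $a=1$. The second tends to $\beta$ as $\omega\to0$. Away from the origin, both $\hat K$ and $\widehat{K^\sharp}$ are bounded uniformly in $a$. For each $\eta>0$ we thus have

$$
\begin{aligned}
(N,K^\sharp*N)&\ge(1-\beta-\eta)\,(N,K*N)-C_\eta\|N\|_2^2 &&\text{if } a\le1,\\
(N,K^\sharp*N)&\le(1-\beta+\eta)\,(N,K*N)+C_\eta\|N\|_2^2 &&\text{if } a=1 .
\end{aligned} \tag{19}
$$

To justify (19), apply Parseval's identity to finite truncations of $N$ and pass to the limit by monotone convergence.

*Error terms.* Since $4\beta/3<1$, the Hausdorff–Young inequality gives $\|G\|_4+\|G^\sharp\|_4\le C$. By Hölder's inequality, (15) and $\mathcal E\ge V^4$,

$$
\sigma^2(N,G+G^\sharp)\le C\sigma^2\mathcal E^{3/4}\le C\,\frac{\sigma^2}{V}\,\mathcal E=o(1)\,\mathcal E .
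$$

Also $\|N\|_2^2\le CV^2\mathcal E=o(1)\mathcal E$. Equations (13), (17) and (18) now give

$$
(N,K*N)=(1+o(1))(N,\Delta),\qquad (N,K^\sharp*N)=\bigl(\tfrac12+o(1)\bigr)(N,\Delta).
$$

Substituting into (19), every state in $\ell^4$ satisfies

$$
\tfrac12\ge1-\beta-\eta-o(1), \tag{20}
$$

and every critical state in $\ell^4$ also satisfies

$$
\tfrac12\le1-\beta+\eta+o(1). \tag{21}
$$

### C.3 Proof of Proposition 4.3

Take $\eta=\tfrac12|\beta-\tfrac12|$, and then take $\varepsilon$ small.

(ii) If $\beta>1/2$, a critical state belongs to $\ell^4$ by (14). This contradicts (21).

(i) If $\beta<1/2$, then (20) fails, so no state belongs to $\ell^4$. Subcritical states are summable, so every state is critical. The finiteness of the limit superior is (14).

It remains to exclude $k^{\beta/2}\Delta(k)\to0$. In that case, for each $\kappa>0$ we have $N\le\kappa\langle\cdot\rangle^{-\beta}\Delta$ outside a finite set. By (10) and (13),

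$$
\Delta\le C_\kappa\langle\cdot\rangle^{-1/3}+\mathcal A\Delta,\qquad \mathcal Af=\kappa\,K*\bigl(\langle\cdot\rangle^{-\beta}f\bigr).
$$

By (11), we can choose $\kappa$ so that $\mathcal A\langle\cdot\rangle^{-r}\le\tfrac12\langle\cdot\rangle^{-r}$ for both $r=\beta/2$ and $r=1/3$. The case $r=\beta/2$ and (14) give $\mathcal A^n\Delta\to0$. Iteration with $r=1/3$ then gives $\Delta\le2C_\kappa\langle\cdot\rangle^{-1/3}$. This puts $\Delta$ in $\ell^4$, a contradiction. ∎

## Appendix D. Envelope asymptotics

This appendix proves Proposition 5.1. Let $\Sigma_n$ and $\Sigma'_n$ be the arrival times of the two walkers at site $n$. The pair $(\Sigma_n,\Sigma'_n)$ is a random walk with step $(T,T')$, and $\mathbb P(T>j,T'>k)=f_0(j+k)$.

### D.1 Subcritical gain

Fix $n$ and $m$. Conditioning on the arrival times,

$$
\mathbb P\bigl(X_\ell=X'_\ell=n,\ \Sigma_n\le m,\ \Sigma'_n\le m\bigr)=\bigl[\mathbb P(\Sigma_n\le m,\ \Sigma'_n\le m)+o(1)\bigr]f_0(2\ell).
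$$

Regularly varying tails satisfy $\mathbb P(\Sigma_n>\ell)=(n+o(1))f_0(\ell)$ [25, VIII.8]. Hence $\mathbb P(X_\ell=n)\sim f_0(\ell)$. For $\ell\ge m$ we also have $\mathbb P(X_\ell=n,\Sigma_n\le m)\ge\mathbb P(\Sigma_n\le m)f_0(\ell)$. Subtracting,

$$
\mathbb P(X_\ell=n,\ \Sigma_n>m)\le\bigl[\mathbb P(\Sigma_n>m)+o(1)\bigr]f_0(\ell).
$$

The same holds for $X'$. Since $f_0(\ell)\sim2^\beta f_0(2\ell)$, letting $m\to\infty$ gives $\mathbb P(X_\ell=X'_\ell=n)\sim f_0(2\ell)$ for each $n$. Finally,

$$
\mathbb P(X_\ell=n)\le(n+1)\,\mathbb P\bigl(T>\ell/(n+1)\bigr)\le C(n+1)^{1+\beta}\ell^{-\beta}.
$$

Dominated convergence in (6) proves (i).

### D.2 Critical gain with $\beta<1$

We may write $(T,T')=(\lceil\tau e\rceil,\lceil\tau e'\rceil)$, with independent standard exponentials $e$ and $e'$. This vector is regularly varying with index $\beta$. By the functional limit theorem [26, Ch. 7], the process $r\mapsto\ell^{-1}(\Sigma_{\lfloor\ell^\beta r\rfloor},\Sigma'_{\lfloor\ell^\beta r\rfloor})$ converges to a bivariate $\beta$-stable subordinator, in the $J_1$ topology for $\mathbb R^2$-valued paths.

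Each coordinate of the limit almost surely jumps over a fixed positive level, from strictly below to strictly above [27, Ch. III]. The event that the two coordinates cross $x$ and $y$ at the same time is therefore a continuity event. Calling its probability $Y(x,y)$, we get

$$
R(\lfloor\ell x\rfloor,\lfloor\ell y\rfloor)\to Y(x,y).
$$

The same crossing property makes $Y$ continuous on $(0,\infty)^2$. By self-similarity, $Y$ depends only on $x/y$.

Put $\Theta(z)=\mathbb E(z+s)^{-1}$, so that $\Theta(z)\sim Cz^{\beta-1}$ as $z\downarrow0$. For distinct $z,w>0$, the recursion (4) with $\gamma_t\equiv1$ gives

$$
\sum_{j,k\ge0}\frac{R(j,k)}{(1+z)^{j+1}(1+w)^{k+1}}
=\frac{\mathbb E\frac1{(z+s)(w+s)}}{1-\mathbb E\frac{s^2}{(z+s)(w+s)}}
=\frac{\Theta(w)-\Theta(z)}{z^2\Theta(z)-w^2\Theta(w)} .
$$

Replace $(z,w)$ by $(z,w)/\ell$ and divide by $\ell^2$. Since $0\le R\le1$, dominated convergence gives

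$$
\iint_{(0,\infty)^2} e^{-zx-wy}\,Y(x,y)\,dx\,dy=\frac{w^{\beta-1}-z^{\beta-1}}{z^{1+\beta}-w^{1+\beta}} .
$$

Take $z=e^{p/2}$ and $w=e^{-p/2}$, substitute $x=e^{-r}y$, and integrate over $y$. This yields

$$
\int_{\mathbb R}\frac{Y(e^{-r},1)}{4\cosh^2((p-r)/2)}\,dr=Q(p):=\frac{\sinh((1-\beta)p/2)}{\sinh((1+\beta)p/2)} .
$$

The kernel is a probability density with Fourier transform $\pi\nu/\sinh(\pi\nu)$. In particular, $r\mapsto Y(e^{-r},1)$ is integrable, and its transform is

$$
\hat Q(\nu)\,\frac{\sinh(\pi\nu)}{\pi\nu}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\nu\theta}\hat Q(\nu)\,d\theta .
$$

The function $Q$ is analytic for $|\operatorname{Im}p|<2\pi/(1+\beta)$, and it decays exponentially on the smaller strip $|\operatorname{Im}p|\le\pi$. Shifting contours and using continuity gives

$$
Y(e^{-r},1)=\frac1{2\pi}\int_{-\pi}^\pi Q(r+i\theta)\,d\theta .
$$

Setting $r=0$ proves (ii).

### D.3 Critical gain with $\beta>1$

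Fix $m$ and put $I=[\ell-m,\ell]$. The probability that a given walker's last arrival by time $\ell$ falls outside $I$ is at most $\sum_{j>m}f_0(j)$.

Let $\mathbb P_s$ denote probability given all the gates. Under $\mathbb P_s$ the walkers are independent, so

$$
\mathcal F^{(1)}(\ell)\le2\sum_{j>m}f_0(j)+\mathbb E\sum_n\mathbb P_s(\Sigma_n\in I)^2 .
$$

We have $\sum_n\mathbb P_s(\Sigma_n\in I)\le m+1$. The quantity $\max_j\mathbb P_s(\Sigma_n=j)$ is nonincreasing in $n$, and its mean is at most $\mathbb P(\Sigma_n=\Sigma'_n)^{1/2}=b^{*n}(0)^{1/2}$. For each fixed $n_0$, the terms with $n<n_0$ vanish as $\ell\to\infty$. Hence

$$
\limsup_{\ell\to\infty}\mathcal F^{(1)}(\ell)\le2\sum_{j>m}f_0(j)+(m+1)^2\,b^{*n_0}(0)^{1/2}.
$$

Let $n_0\to\infty$ and use (8). Then let $m\to\infty$, using that $f_0$ is summable for $\beta>1$. This proves (iii). ∎
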